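# A short proof of the error bound for the continuous finite-time-convergent differentiator

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, a short and self-contained proof is given for the main theorem of Wang and Lin on their differentiator with exponent $\alpha$. The signal is noise-free and its second derivative is bounded by $L$. The proof rests on one scalar identity and one sign inequality. For $0<\alpha<1$, their error bound is obtained with its original constant for all positive gains $k_1,k_2$. For $\alpha=0$, the same computation gives finite-time exactness under their gain condition and their standing assumption $k_2>L$. For these gains, the final error tends to zero with $\alpha$. Their argument for this last property uses an inequality that no gains satisfy when $L\ge1$, and that inequality is not needed here.

## 1. Introduction

Estimating the derivative of a signal in real time is a basic task in control, and a designer needs to know how the error depends on the gains.

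In [1], Levant introduced a sliding mode differentiator which is exact after a finite time. Its second equation is discontinuous. In [2, 3], Moreno and Osorio analysed the error system by Lyapunov functions that are quadratic in suitable coordinates. Other exponents are treated in [4].

In [5], Wang and Lin replaced the discontinuous term by a power $\alpha\in(0,1)$. Their main result, Theorem 2 of [5], gives an explicit error bound, and exactness when $\alpha=0$. Their proof uses a quadratic Lyapunov function. However, it yields the bound only up to an additional factor, and it does not establish the stated gain condition (see Section 3.2).

In [6, 7], input-to-state stability is derived from homogeneity, and in [8, 9], smooth homogeneous Lyapunov functions are used. These methods apply to higher orders. Their constants, however, are left unspecified or are defined by optimization over a sphere.

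For $\alpha=0$ much more is known. Piecewise defined Lyapunov functions are given in [10, 11], and computer-certified ones in [12]. In [13], a necessary and sufficient stability condition is obtained by integrating a worst-case trajectory, and in [14] a variation of the nonlinearity parameter is studied by majorizing trajectories. No new range of stabilizing gains is claimed here for $\alpha=0$.

In this paper, the theorem of [5] is proved from a quadratic form $H$ whose unperturbed derivative is a multiple of $H$ itself. This form need not be positive definite. But where it is small or negative, the tracking error is already decreasing, so the maximum of two terms is a Lyapunov function. One computation then covers the unperturbed system, the perturbed system and the sliding mode case. No eigenvalue is computed, no trajectory is integrated, and no homogeneity theorem or invariance principle is used. We know of no earlier complete proof of the bound with the constant stated in [5].

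Several ingredients are borrowed. The coordinates are those of [2, 5]. An expression of the same form as $H$ occurs, for $\alpha=0$, inside the Lyapunov function of [10]. Taking a maximum is a standard device of small-gain theory [15]. The contribution is their combination and the resulting proof.

Section 2 fixes the assumptions and recalls a comparison lemma. Section 3 states the problem. Section 4 contains the proof. Section 5 derives separate bounds for the two errors, and Section 6 concludes.

## 2. Preliminaries

**Assumption 1.** The signal $v$ is differentiable on $[0,\infty)$, and $\dot v$ is Lipschitz with constant $L\ge0$. Thus $|\ddot v|\le L$ almost everywhere.

This includes every twice differentiable signal with $|\ddot v|\le L$. The constant is called $L_2$ in [5]. Assumption 1 is in force throughout.

**Definition 1:** The origin of a system is *globally finite-time stable* if it is Lyapunov stable and every solution is zero from some finite time on.

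The following is the usual comparison argument (compare [16]).

**Lemma 1:** Let $r:[0,\infty)\to[0,\infty)$ be continuous, and let $R,c>0$ and $0\le\beta<1$. Suppose that, on every compact interval where $r\ge R$, the function $r$ is locally Lipschitz outside finitely many points and $\dot r\le-cr^\beta$ almost everywhere. Then $r(t)\le\max\{r(0),R\}$ for all $t$, and

$$r(t)\le R\quad\text{for}\quad t\ge t_s=\frac{r(0)^{1-\beta}}{c(1-\beta)}.\tag{1}$$

**Proof:** On such an interval, $r^{1-\beta}+c(1-\beta)t$ is nonincreasing between the exceptional points, and hence throughout by continuity. So $r$ cannot rise from $R$ to a larger value. If $r(t)>R$, it follows that $r>R$ on $[0,t]$ and $r(t)^{1-\beta}\le r(0)^{1-\beta}-c(1-\beta)t$. This gives both claims. ∎

## 3. Problem statement of continuous differentiator

### 3.1 The differentiator and its error bound

Let $k_1,k_2>0$, $0\le\alpha<1$ and $p=(1+\alpha)/2$. The differentiator is

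$$\begin{aligned}\dot x_1&=x_2-k_1|x_1-v|^{p}\operatorname{sgn}(x_1-v),\\ \dot x_2&=-k_2|x_1-v|^{\alpha}\operatorname{sgn}(x_1-v).\end{aligned}\tag{2}$$

For $\alpha=0$, solutions are understood in the sense of Filippov [17]. The right-hand side grows at most linearly, so solutions exist on $[0,\infty)$. All statements below hold for every solution. The errors $e_1=x_1-v$ and $e_2=x_2-\dot v$ satisfy

$$\dot e_1=e_2-k_1|e_1|^p\operatorname{sgn}(e_1),\qquad \dot e_2=-k_2|e_1|^\alpha\operatorname{sgn}(e_1)-\ddot v.\tag{3}$$

The first equation has a continuous right-hand side, so $e_1$ is $C^1$. As in [5], let

$$\varsigma=\begin{bmatrix}|e_1|^p\operatorname{sgn}(e_1)\\ e_2\end{bmatrix},\qquad l=\sqrt{k_1^2+4},\qquad Q=\frac{k_1}{2}\begin{bmatrix}2k_2+k_1^2(\alpha+1)&-k_1(\alpha+1)\\-k_1(\alpha+1)&\alpha+1\end{bmatrix}.$$

Theorem 2 of [5] asserts that, after a finite time,

$$\|\varsigma\|_2\le\left(\frac{lL}{\lambda_{\min}\{Q\}}\right)^{\frac{\alpha+1}{2\alpha}}\tag{4}$$

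when $0<\alpha<1$, and $\varsigma=0$ when $\alpha=0$. Its gain condition is

$$k_2>\frac{2(k_1^2+4)L^2}{k_1^2(\alpha+1)}.\tag{5}$$

For $\alpha=0$, system (2) is Levant's differentiator, for which [5, Section 3.1] assumes $k_2>L$. The theorem also calls the outputs smooth for $\alpha>0$. This must mean $C^1$, because $\dot x_2$ is not differentiable where $e_1$ crosses zero with nonzero speed.

### 3.2 Limitations of the quadratic Lyapunov function

In [5], a function $\varsigma^TP\varsigma$ is shown to decrease outside the ball (4). Its level sets are ellipses, and a solution can leave the ball while remaining inside an ellipse. The argument therefore gives (4) only with the extra factor $\sqrt{\lambda_{\max}\{P\}/\lambda_{\min}\{P\}}>1$.

For small $\alpha$ and for $\alpha=0$, the argument also needs $\lambda_{\min}\{Q\}>lL$, which [5] claims can be arranged through (5). But $\lambda_{\min}\{Q\}\le Q_{22}=pk_1<l$. So for $L\ge1$ this auxiliary claim is false for all gains. Both conclusions drawn from it are proved below without it.

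**Example 1:** The noise-free simulation in [5] uses $k_1=6$, $k_2=30$, $\alpha=0.2$ and $v=2\sin t$, so $L=2$. Condition (5) holds, but $lL/\lambda_{\min}\{Q\}\approx6.07$. The right-hand side of (4) is about $224$.

## 4. Convergence of continuous differentiator

### 4.1 Convergence of the error system

Define the constants

$$\beta=\frac{\alpha}{p}\in[0,1),\qquad \kappa=\frac{k_2}{p},\qquad m=\max\{k_1,2\sqrt\kappa\},\qquad K=\frac{k_1k_2}{m}=\min\Big\{k_2,\ \frac{k_1}{2}\sqrt{pk_2}\Big\}.$$

Write $\varsigma=[z\ \ y]^T$, and let

$$u=\dot e_1=y-k_1z,\qquad H=\kappa z^2+yu.$$

**Theorem 1:** Let $k_1,k_2>0$ and $0\le\alpha<1$, and let $R>0$ satisfy $KR^\beta>L$. For every solution of (3) there is a finite $t_s$ such that

$$z^2\le R^2\quad\text{and}\quad H\le\kappa R^2\qquad\text{for }t\ge t_s.\tag{6}$$

If $L=0$, or if $\alpha=0$ and $K>L$, the origin of (3) is globally finite-time stable.

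The case $L=0$ contains Theorem 1 of [5].

**Proof:** Choose $\theta\in(0,1)$ with $\theta KR^\beta>L$, and define the Lyapunov function $r\ge0$ by

$$r^2=\max\Big\{z^2,\ \frac{H}{\theta\kappa}\Big\}.\tag{7}$$

It is continuous and positively homogeneous in $\varsigma$. It vanishes only at $\varsigma=0$, because $H=y^2$ when $z=0$.

Consider a compact time interval on which $r\ge R$. At a zero of $e_1$ in this interval we have $\dot e_1=y\ne0$, so there are only finitely many such zeros. Away from them, $r$ is locally Lipschitz. Almost everywhere, $r^2$ has the same derivative as an entry attaining the maximum in (7), since their difference has a minimum at that instant.

Let $w=|e_1|^{p-1}=|z|^{\beta-1}$, and note that $w\ge r^{\beta-1}$. By (3),

$$\dot z=pwu,\qquad \dot y=-k_2wz-\ddot v,\qquad \dot u=\dot y-pk_1wu.$$

Using $y-u=k_1z$ and $k_2=p\kappa$, we obtain the identity

$$\dot H=2k_2wzu+(y+u)\dot y-pk_1w\,yu=-pk_1wH-(y+u)\ddot v.\tag{8}$$

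*Case 1: $H=\theta\kappa r^2$.* Because $z^2\le r^2$ and $H\le\kappa r^2$,

$$(y+u)^2=k_1^2z^2+4yu\le k_1^2z^2+4\kappa(r^2-z^2)\le m^2r^2.\tag{9}$$

Hence (8) gives $2\theta\kappa r\dot r\le-pk_1\theta\kappa r^{1+\beta}+mLr$, that is,

$$\dot r\le-\frac{pk_1}{2}\Big(r^\beta-\frac{L}{\theta K}\Big).$$

*Case 2: $z^2=r^2$.* Here we have the sign inequality

$$k_1zu=yu-u^2\le H-\kappa z^2\le-(1-\theta)\kappa r^2.\tag{10}$$

Since $r\dot r=z\dot z=pwzu$, it gives

$$\dot r\le-\frac{(1-\theta)k_2}{k_1}\,r^\beta.$$

In both cases $\dot r\le-cr^\beta$, where

$$c=\min\Big\{\frac{pk_1}{2}\Big(1-\frac{L}{\theta KR^\beta}\Big),\ \frac{(1-\theta)k_2}{k_1}\Big\}>0.$$

By Lemma 1, $r\le R$ from the time (1) on, which implies (6).

If $L=0$ or $\alpha=0$, then $L/R^\beta$ does not depend on $R$. The same $\theta$, $c$ and $t_s$ therefore serve for every $R>0$. Letting $R\to0$ gives $r(t)\le r(0)$ for all $t$, and $r(t)=0$ for $t\ge t_s$. ∎

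### 4.2 The theorem of Wang and Lin

It remains to check that the set (6) fits inside the ball (4).

**Theorem 2:** Consider differentiator (2) under Assumption 1, with $k_1,k_2>0$ and any initial state.

(i) If $0<\alpha<1$, then $x_1$ and $x_2$ are $C^1$, and (4) holds for all $t$ beyond a finite time.

(ii) If $\alpha=0$, $k_2>L$ and (5) holds, then $\varsigma=0$ for all $t$ beyond a finite time. The output $x_1$ is $C^1$, and $x_2$ is Lipschitz but in general not $C^1$.

(iii) Fix gains as in (ii), and let $\varepsilon>0$. For all sufficiently small $\alpha>0$, every solution satisfies $\|\varsigma\|_2\le\varepsilon$ for all $t$ beyond a finite time.

Part (i) does not need condition (5). By (1), each time depends on the signal only through $L$ and the initial error.

**Proof:** Suppose that (6) holds, and let $s=\sqrt{\kappa(R^2-z^2)}$. Then $|y|\,(|y|-k_1|z|)\le yu\le s^2$, and therefore

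$$|y|\le k_1|z|+s.\tag{11}$$

(i) The right-hand side of (2) is continuous, so both outputs are $C^1$. For $L=0$, (4) follows from the last statement of Theorem 1. Let $L>0$. The definition of $Q$ reads

$$\eta^TQ\eta=pk_1\big(\kappa\eta_1^2+(\eta_2-k_1\eta_1)^2\big),$$

so $\lambda=\lambda_{\min}\{Q\}$ is positive. Put $n=\sqrt{k_1k_2/\lambda}$. Apply $\lambda\|\eta\|_2^2\le\eta^TQ\eta$ to the vectors $(1,k_1)$, $(0,1)$ and $(|z|,\,k_1|z|+s)$, using (11) for the last one. This gives, respectively,

$$n\ge1,\qquad n\ge\sqrt\kappa,\qquad \|\varsigma\|_2\le nR\ \text{ whenever (6) holds}.$$

Since $l>\max\{k_1,2\}$, the first two inequalities give $m<ln$, that is,

$$K>n\lambda/l.\tag{12}$$

Now take $R=n^{-1}(lL/\lambda)^{1/\beta}$. Then $KR^\beta>n^{1-\beta}L\ge L$, and Theorem 1 gives $\|\varsigma\|_2\le nR=(lL/\lambda)^{1/\beta}$ for $t\ge t_s$. This is (4).

(ii) For $\alpha=0$ we have $K=\min\{k_2,\sqrt{k_1^2k_2/8}\}$, and (5) implies $k_1^2k_2>8L^2$. So $K>L$, and Theorem 1 gives $\varsigma=0$ for $t\ge t_s$. By (2), $\dot x_1$ is continuous and $|\dot x_2|\le k_2$. The derivative $\dot x_2$ has a jump of size $2k_2$ whenever $e_1$ crosses zero with $e_2\ne0$.

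(iii) Since $\kappa\le2k_2$, (6) and (11) give $\|\varsigma\|_2\le(1+k_1+\sqrt{2k_2})R$. Fix $R$ so that this bound equals $\varepsilon$. As $\alpha\to0$, the quantity $KR^\beta$ tends to the value of $K$ in (ii), which exceeds $L$. So Theorem 1 applies for all small $\alpha$. ∎

**Remark 1.** The assumption $k_2>L$ in (ii) is well known to be necessary (see, e.g., [12, Remark 1]). If $k_2\le L$ and $\ddot v\equiv-k_2$, every point with $e_1>0$ and $e_2=k_1\sqrt{e_1}$ is an equilibrium of (3). Condition (5) alone does not exclude this, as $k_1=2$, $k_2=0.05$, $L=0.1$ shows.

**Remark 2.** Parts (ii) and (iii) use the gain conditions only through $K>L$ at $\alpha=0$. Inequality (12) also holds for $\alpha=0$, so these parts cover all gains with $\lambda_{\min}\{Q\}>lL$ at $\alpha=0$ as well.

## 5. Accuracy analysis of continuous differentiator

Theorem 1 also bounds the two errors separately.

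**Theorem 3:** Under Assumption 1, let $k_1,k_2>0$ and $0<\alpha<1$. Every solution of (3) satisfies

$$\limsup_{t\to\infty}|e_1|\le\Big(\frac LK\Big)^{\frac1\alpha},\qquad \limsup_{t\to\infty}|e_2|\le\frac{k_1+m}{2}\Big(\frac LK\Big)^{\frac{\alpha+1}{2\alpha}}.\tag{13}$$

If $k_1^2(\alpha+1)\ge8k_2$, both bounds are attained for an admissible signal.

**Proof:** Let $R>(L/K)^{1/\beta}$. On the set (6) we have $|e_1|\le R^{1/p}$. The computation (9), with $R$ in place of $r$, gives $|y+u|\le mR$. Since $2y=(y+u)+k_1z$, it follows that $|e_2|\le(k_1+m)R/2$. Letting $R$ decrease to $(L/K)^{1/\beta}$ proves (13).

If $k_1^2(\alpha+1)\ge8k_2$, then $m=k_1$ and $K=k_2$. For $\ddot v\equiv-L$, system (3) has the equilibrium $e_1=(L/k_2)^{1/\alpha}$, $e_2=k_1e_1^p$, which attains both bounds. ∎

**Example 2:** For the data of Example 1, $m=10\sqrt2$ and $K=9\sqrt2$. Then (13) gives $\limsup|e_1|<10^{-4}$ and $\limsup|e_2|<0.04$.

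**Remark 3.** Measurement noise, the subject of Theorem 3 of [5], is not treated here. That statement would need a correction. At zero noise it asserts zero error, whereas the nonzero equilibrium above exists for all gains when $\alpha>0$ and $L>0$.

## 6. Conclusion

The main theorem of [5] follows from the identity (8) and the sign inequality (10). For noise-free signals with bounded second derivative, the bound (4) holds for all positive gains and all $0<\alpha<1$. When $k_2>L$ and $k_1^2k_2>8L^2$, the same Lyapunov function gives exactness at $\alpha=0$ and arbitrarily small final error for small $\alpha>0$. The exact worst-case error for $0<\alpha<1$ and $k_1^2(\alpha+1)<8k_2$ is not determined here.
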